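# Minimum-Cost 2-Edge-Connectivity Augmentation of Trees Reduces to Constant Radius and Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Tree Augmentation problem, a given tree has to be made 2-edge-connected by adding available edges of minimum total cost. Approximation ratios below 2 were first obtained in special cases, among them trees of constant radius and bounded costs. We show that, up to an arbitrarily small loss, neither of these assumptions is a restriction, even when both are imposed. For every fixed $\varepsilon>0$ there are constants $K,M$ for which the following holds. Ratio $\alpha$ on instances where deleting the root leaves components of at most $K$ nodes, and all costs are in $\{1,\dots,M\}$, implies ratio $(1+\varepsilon)\alpha$ on all instances. The reduction is deterministic and uses the given algorithm as a black box. Earlier reductions of this kind assumed bounded costs and did not bound the radius.

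## 1 Introduction

This paper is about the following problem.

> **Tree Augmentation**
> *Instance:* A tree $T$ on a node set $V$, and a set $E$ of additional edges on $V$, called *links*, with non-negative integer costs $\{c(f):f\in E\}$.
> *Objective:* Choose $F\subseteq E$ of minimum cost for which $T\cup F$ is 2-edge-connected.

Frederickson and JáJá [7] achieved ratio 2. For forty years, better ratios were known only in special cases. Cohen and Nutov [4] achieved $1+\ln 2$ when the radius $h(T)$ is constant, and their decomposition of solutions has parts whose size must grow with $h(T)$. Adjiashvili [1] went below 2 when the costs lie in $\{1,\dots,M\}$ for a constant $M$. This was improved to $3/2+\varepsilon$ by Fiorini, Groß, Könemann and Sanità [6], and to $3/2-g(M)$, where $g(M)\to0$, by Grandoni, Kalaitzis and Zenklusen [8].

For the general problem, Traub and Zenklusen obtained $1+\ln2+\varepsilon$ [12] and then $3/2+\varepsilon$ [13]. Cohen-Addad, Drygala, Klein and Svensson [5] recently obtained a randomized ratio below $1.49$. These are new algorithms, and they do not say whether the special cases are easier than the general problem. In particular, [12] describes it as highly unclear whether the methods for bounded costs extend to arbitrary costs.

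We ask whether the assumption of [4] gives anything away: *is constant radius easier to approximate than arbitrary radius?*

In a rooted tree, a *branch* consists of an edge at the root and all edges below it. The closest earlier results are the reductions of [8, Theorems 3 and 25] and [3], which build on [1] and lead to branches with a bounded number of leaves. They require a bounded ratio between the costs, and their bound on the number of leaves grows with this ratio. They also leave the radius unbounded. In the opposite direction, Iglesias and Ravi [10] showed that the tree may be assumed binary.

Call an instance *$(K,M)$-small* if every branch has at most $K$ edges and every cost is in $\{1,\dots,M\}$. Such an instance has radius at most $K$. Our result is as follows.

**Theorem.** *For every $\varepsilon\in(0,1/2]$ there are integers $K=(1/\varepsilon)^{O(1/\varepsilon)}$ and $M=(1/\varepsilon)^{O(1/\varepsilon^2)}$ with the following property. Given an $\alpha$-approximation algorithm for $(K,M)$-small instances, where $\alpha\ge1$ is a given rational constant, one can compute a $(1+\varepsilon)\alpha$-approximate solution to any instance of* Tree Augmentation. *The reduction is deterministic and takes time $N^{(1/\varepsilon)^{O(1/\varepsilon)}}$ on inputs of size $N$, apart from the calls to the given algorithm. No call has larger radius than the input.*

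Let $\rho$ be the infimum of the ratios achievable for Tree Augmentation in deterministic polynomial time. Define $\rho_h$ in the same way for radius at most $h$, and $\rho^M$ for costs in $\{1,\dots,M\}$. Solving for $\varepsilon$ in the Theorem gives, for large $h$ and $M$,

$$
\rho_h\le\rho\le\left(1+O\Big(\frac{\log\log h}{\log h}\Big)\right)\rho_h,
\qquad
\rho^M\le\rho\le\left(1+O\Big(\sqrt{\frac{\log\log M}{\log M}}\Big)\right)\rho^M .
$$

So any ratio that holds for every constant radius, or for every constant bound on the costs, holds up to $\varepsilon$ in general. For example, the guarantees of [12] and [13] follow from the earlier theorems of [4] and [6], respectively. We do not improve the best known ratio. Also, $K$ and $M$ depend on $\varepsilon$, so the Theorem is not a reduction to one fixed radius or to unit costs.

The proof has two main parts. A decomposition makes every branch solvable exactly, although the branches remain large. Each branch is then replaced by one of constant size.

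## 2 Proof of the Theorem

### 2.1 A round-or-cut algorithm for Set-Cover

We begin with a standard use of the ellipsoid method, applied to Tree Augmentation in [8, 3]. Consider a Set-Cover instance with a collection $E$ of sets and positive integer costs $c$. A *fractional cover* is a non-negative vector $x$ on $E$ in which every element has *load* at least 1, where the load is the total $x$-value of the sets containing the element. We write $c(x)=\sum_f c(f)x(f)$, and similarly for other cost vectors.

**Lemma 1.** *Suppose that a procedure, given a fractional cover $x\le 1$, returns one of the following:*

- *a cover of cost at most $r\cdot c(x)$;*
- *a linear inequality that is violated by $x$, holds for all covers, and has encoding length polynomial in the size of the instance.*

*Then an $r$-approximate cover can be found with polynomially many calls and polynomial additional time.*

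*Proof.* For an integer $\gamma$, run the ellipsoid method on the convex hull of the covers of cost at most $\gamma$. If the current point $x$ violates $0\le x\le1$, a covering constraint, or $c(x)\le\gamma$, use the violated constraint. Otherwise call the procedure. If it returns a cover, stop with success; this cover costs at most $r\gamma$. If it returns an inequality, use it.

After polynomially many steps, either we succeed or the inequalities collected have no common solution [9]. In the latter case $\gamma<\mathsf{opt}$. Binary search therefore finds a successful $\gamma\le\mathsf{opt}$. □

### 2.2 The reduction for Tree Augmentation

We identify a link $f$ with the path $T_f$ between its endnodes, and say that $f$ *covers* the edges of this path. The feasible solutions are exactly the covers of all edges of $T$, and we assume that one exists. Links may be parallel to tree edges.

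Root $T$ at a center $s$. Two nodes are *unrelated* if they are distinct and neither is an ancestor of the other; unrelated edges are defined in the same way. An *up-link* is a link whose endnodes are related. A link covering an edge $e$ has exactly one endnode below $e$, its *lower endnode* with respect to $e$.

A *shadow* of $f$ is a subpath of $T_f$, with cost $c(f)$. Adding all shadows gives an equivalent, *shadow-complete* instance. The *trace* of a link on a subtree is the shadow formed by its edges in that subtree. When tree edges are contracted, each link keeps its cost and its remaining edges. Links with no remaining edge are dropped.

We use three simple facts. The first goes back to [7].

**Fact 1.** *Given a fractional cover $x$ of an edge set $A\subseteq T$, a cover of $A$ of cost at most $2c(x)$ can be found in polynomial time. In a shadow-complete instance it can be taken to consist of up-links.*

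Indeed, splitting each link at the least common ancestor of its endnodes at most doubles the cost. The covering matrix of up-links is a network matrix, and so is totally unimodular.

**Fact 2.** *If a family of paths in a tree with at most $p$ leaves has a common node, then at most $p$ of the paths have the same union as the whole family.*

To see this, take for each leaf of the union one path containing it.

Call a minimum-cost cover of an edge set *short* if it has the least total path length among such covers.

**Fact 3.** *In a short cover in a shadow-complete instance, an end edge of a link is covered by no other link.*

Otherwise that link could be shortened or removed.

Fix an integer $k\ge2$, and put

$$\lambda=k^6,\qquad \Delta=k^{3k+5},\qquad K=2k^{8k},\qquad M=2(kK)^k .$$

**Definition 1.** *An instance is* narrow *if the following two conditions hold.*

- (N1) *Every node other than $s$ has degree at most $\Delta$.*
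- (N2) *For every edge $e$, the lower endnodes of the links covering $e$ include at most $\lambda$ pairwise unrelated nodes.*

Condition (N2) is an undirected relative of the visible width of Neuwohner, Silina and Zlatin [11]. A narrow instance may still have arbitrary radius, arbitrary costs, and branches with arbitrarily many leaves.

The next three sections prove the following statements.

**Lemma 2 (The Decomposition Lemma).** *Given an instance $I$ with positive costs and a fractional cover $x$, one can compute in polynomial time a narrow instance $I'$ with positive costs, a set $B\subseteq E$, and a vector $d$ on $E$ of integers in $[0,|V|\,c(E)]$, such that:*

1. *$c(B)\le 50c(x)/k$ and $d(x)\le(1+26/k)c(x)$.*
2. *$\mathsf{opt}(I')\le d(F)$ for every cover $F$ of $I$.*
3. *Any cover of $I'$ of cost $t$ can be converted in polynomial time into a cover of $I$ of cost at most $t+c(B)$.*

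**Lemma 3.** *Ratio $\beta$ for instances whose branches have at most $K$ edges gives ratio $(1+20/k)\beta$ for narrow instances with positive costs.*

**Lemma 4.** *Ratio $\alpha$ for $(K,M)$-small instances gives ratio $(1+6/k)\alpha$ for all instances whose branches have at most $K$ edges.*

The reductions in Lemmas 3 and 4 take time $N^{k^{O(k)}}$.

To deduce the Theorem, first buy all links of cost zero and contract the edges they cover. Lemmas 3 and 4 give ratio $\beta=(1+20/k)(1+6/k)\alpha$ for narrow instances. Given a fractional cover $x$, apply Lemma 2 and find a cover of $I'$ of cost $t\le\beta\,\mathsf{opt}(I')$. There are two cases.

- If $t\le\beta d(x)$, we obtain a cover of $I$ of cost at most $t+c(B)\le(1+76/k)\beta c(x)$.
- Otherwise $d(x)<t/\beta\le\mathsf{opt}(I')\le d(F)$ for every cover $F$. Then $d(z)\ge t/\beta$ is an inequality as required in Lemma 1.

By Lemma 1 we get ratio $(1+76/k)\beta\le e^{102/k}\alpha$. This is at most $(1+\varepsilon)\alpha$ for $k=\lceil204/\varepsilon\rceil$.

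The proofs below change the tree only by contracting edges, moving subtrees to the root, and replacing vertical paths by single edges after deleting what hangs from them. None of these operations increases the height, which gives the claim about the radius.

### 2.3 Proof of Lemma 2

The construction has five steps.

**Step 1: bounding the load.** As in [1], consider the edges of load at least $k$. They are fractionally covered by $x/k$, so by Fact 1 we can cover them at cost at most $2c(x)/k$. Put this cover in $B$, contract these edges, and set $d(f)=0$ for the links that disappear. Every edge now has load in $[1,k)$.

**Step 2: regions.** For an edge $e$, let $R(e)$ consist of the edges $g$, equal to $e$ or below it, such that the links covering both $e$ and $g$ have total $x$-value at least $1/k$. This is a subtree with a single *top edge* $e$. The upper node of $e$ is its *top node*.

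A link covering $e$ covers at most one of any set of pairwise unrelated edges below $e$. So such a set inside $R(e)$ has fewer than $k^2$ members. Hence $R(e)$ has at most $k^2$ leaves, counting its top node.

We partition the edges into *regions*. Start with an empty *root region*, whose children are the sets $R(e)$ for the edges $e$ at $s$. Recursively, the children of a non-empty region $P$ are the sets $R(g)$, where $g\notin P$ and the parent edge of $g$ is in $P$.

A link *overshoots into* a region $R$ if it covers both the top edge of $R$ and the top edge of the parent of $R$. By the definition of the parent region,

$$\text{the links that overshoot into }R\text{ have total }x\text{-value less than }1/k. \tag{1}$$

Let $a$ be the highest node of a link $f$. The *home* of $f$ is the region $P$ containing the parent edge of $a$, or the root region if $a=s$. The link does not cover the top edge of $P$. Each of its two vertical halves runs through a possibly empty part of $P$. It may then enter a child of $P$ through the top edge of that child, and it overshoots into every later region that it meets. Let $f^\circ$ be the subpath of $f$ lying in $P$ and the children of $P$. It meets at most three regions.

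By (1), the links $f$ for which $f^\circ$ meets $R$ put load at least $1/2$ on every edge of $R$. By Fact 1 we can find a cover $F_R$ of $R$ with cost

$$w(R):=c(F_R)\le4\sum_{f:\ f^\circ\text{ meets }R}c(f)x(f).$$

Consequently

$$W:=\sum_R w(R)\le12c(x). \tag{2}$$

**Step 3: replacing the links.** Replace every link $f$, including those with $x(f)=0$, by a set $\Phi(f)$ of shadows of links, built as follows.

- For every region $R$ into which $f$ overshoots, include the traces of $F_R$ on $R$.
- For every child $R$ of the home of $f$ that $f$ meets:
  - if $c(f)>k\,w(R)$, include the traces of $F_R$ on $R$, and remove the edges of $R$ from $f^\circ$;
  - if $c(f)<w(R)/k^2$, include the trace of $f$ on $R$, and remove the edges of $R$ from $f^\circ$.
- Include what remains of $f^\circ$, if it is non-empty, at cost $c(f)$. It is a path, since only end portions were removed.

The set $\Phi(f)$ covers $T_f$. Let $d(f)$ be its cost, and note that $d(f)\le|V|\,c(E)$.

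We bound $d(x)-c(x)$. Overshooting contributes at most $W/k$, by (1). The case $c(f)>k\,w(R)$ contributes at most $2c(x)/k$, since it occurs at most twice for each link. In the case $c(f)<w(R)/k^2$, the link covers the top edge of $R$, whose load is less than $k$. So this case contributes at most $W/k$. By (2),

$$d(x)\le(1+26/k)c(x).$$

From now on the links are the members of the sets $\Phi(f)$. Call a link *inner* if it lies in one region, and *outer* otherwise. An outer link $f$ lies in its home $P$ and in one or two children of $P$, which it is said to *enter*. It avoids the top edge of $P$. For each child $R$ that it enters, its trace on $R$ is a vertical path starting at the top node, and

$$w(R)/k^2\le c(f)\le k\,w(R). \tag{3}$$

**Step 4: bounding the overlap.** The *reach* of a region $R$ is the set of edges of its parent $P$ that are covered by outer links entering $R$. The non-empty traces of these links on $P$ all contain the top node of $R$. By Fact 2 and (3), the reach is covered by at most $k^2$ links, each of cost at most $k\,w(R)$. Choose such links for every $R$.

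Call an edge *popular* if it lies in the reach of at least $k^4$ regions. Give every chosen link value $k^{-4}$ for each time it was chosen. This is a fractional cover of the popular edges of cost at most $W/k$. By Fact 1 we can cover them at cost at most $2W/k$. Add the corresponding original links to $B$, and contract the popular edges.

No top edge is popular. So each non-empty region is still a subtree with a single top edge and at most $k^2$ leaves. We keep the labels inner, outer and home, and we delete the contracted edges from the reaches. Every edge now lies in fewer than $k^4$ reaches.

**Step 5: bounding the degrees.** Let $v\ne s$ be the top node of at least one region. Let $\mathcal C(v)$ be the set of regions with top node $v$. They are all children of the region $P$ that contains the parent edge of $v$. Put $W_v=\sum_{R\in\mathcal C(v)}w(R)$.

Call $R\in\mathcal C(v)$ *anchored* if its reach is non-empty. The reach then contains one of the at most $k^2$ edges of $P$ at $v$. Hence at most $k^6$ members of $\mathcal C(v)$ are anchored.

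Let $t_i=W_v/k^{7+3i}$. Choose $i\in\{0,\dots,k-1\}$ so that the regions of $\mathcal C(v)$ with $t_{i+1}\le w(R)<t_i$ have total weight at most $W_v/k$. Call $R\in\mathcal C(v)$

- *heavy* if $w(R)\ge t_i$;
- *light* if $w(R)<t_{i+1}$ and $R$ is not anchored;
- *bought* otherwise.

The bought regions in $\mathcal C(v)$ have total weight at most $W_v/k+k^6t_0=2W_v/k$. There are at most $k^{3k+4}$ heavy ones. By (3), two regions entered by the same link have weights within a factor $k^3$. So no link enters both a heavy and a light member of $\mathcal C(v)$.

Add $F_R$ to $B$ for every bought region $R$. Now, by (2),

$$c(B)\le 2c(x)/k+2W/k+2W/k\le50c(x)/k .$$

Form a tree $T'$ from the non-empty regions that were not bought. A heavy region whose parent was not bought stays attached to its parent at the same node. Every other remaining region is attached to $s$ by its top node.

**Lemma 5.** *The remaining edges of each link form a path in $T'$, or the empty set. The resulting instance $I'$ on $T'$ is narrow.*

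*Proof.* The first claim is clear for inner links. Let $f$ be an outer link with home $P$.

If $P$ is the root region or was bought, then all its remaining children are attached to $s$. What remains of $f$ consists of at most two vertical paths from $s$, in different regions, and so is a path.

Suppose that $P$ is non-empty and was not bought. If $f$ has an edge in $P$, then the children it enters are anchored, and so each is heavy or bought. Thus $f$ loses only end portions. If $f$ has no edge in $P$, then the children it enters have the same top node. If two of them remain, they are both heavy or both light, so they have the same top node in $T'$ as well. This proves the first claim.

A node $v\ne s$ of $T'$ is incident only to edges of the region containing its parent edge, and to top edges of heavy members of $\mathcal C(v)$. Its degree is at most $k^2+k^{3k+4}\le\Delta$, which proves (N1).

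Finally, let $e$ be an edge of a region $P$. If a link covering $e$ is inner or enters $P$, then its lower endnode is in $P$. Otherwise its home is $P$, and its lower endnode is in $P$ or in a child whose reach contains $e$. So all these lower endnodes lie in at most $k^4$ regions. Each region has at most $k^2$ pairwise unrelated nodes, which proves (N2). □

Part 1 of Lemma 2 was shown above. If $F$ covers $I$, then the remaining parts of the links in $\bigcup_{f\in F}\Phi(f)$ cover $T'$, which gives part 2. Every link of $I'$ is contained, as an edge set, in an original link of the same cost, and $B$ covers all edges of $T$ outside $T'$. This gives part 3.

### 2.4 Proof of Lemma 3

Shadow completion preserves (N2). Indeed, the lower endnode of a shadow is equal to or above that of the original link, and descendants of unrelated nodes are unrelated. So we may assume that the narrow instance is shadow-complete.

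We first show that single branches can be handled exactly, by a dynamic program of the kind used in [12, 11].

**Lemma 6.** *A short cover of any edge set $A$ covers every edge of $T$ at most $\lambda$ times. If $A$ lies in one branch, then a minimum-cost cover of $A$ can be computed in time $N^{O(\lambda\Delta)}$.*

*Proof.* Suppose that two links of a short cover both cover $e$ and have related lower endnodes. Then one of them covers an end edge of the other, contradicting Fact 3. So the first statement follows from (N2).

For the second statement, only links inside the branch are needed. Let $e$ be an edge with lower node $v$, and let $S$ be a set of at most $\lambda$ links covering $e$. Let $\Lambda(e,S)$ be the least cost of a set of links lying entirely below $e$ which, together with $S$, covers the edges of $A$ below $e$ and covers no edge below $e$ more than $\lambda$ times.

To compute it, try all sets $S'$ of at most $\lambda\Delta$ links with highest node $v$. For each child edge $g$ of $e$, let $S_g$ be the set of links in $S\cup S'$ that cover $g$. Require that $|S_g|\le\lambda$, and that $S_g\neq\emptyset$ if $g\in A$. Then $\Lambda(e,S)$ is the minimum of $c(S')+\sum_g\Lambda(g,S_g)$. At the edge $e$ of the branch incident to $s$, minimize $c(S)+\Lambda(e,S)$, requiring $S\ne\emptyset$ if $e\in A$. □

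By Fact 1, compute a cover $U$ of $T$ by up-links with $c(U)\le2\,\mathsf{opt}$. For a branch $H$, let $\omega_H>0$ be the cost of the links of $U$ in $H$, so that $\sum_H\omega_H\le2\,\mathsf{opt}$. Give each node a weight equal to the total cost of the links of $U$ whose lower endnode it is.

We carry out the following construction for each $\delta\in\{k^{-8},k^{-16},\dots,k^{-8k}\}$.

**Segments and cells.** Process the nodes other than $s$ of each branch $H$ from the leaves upwards. Mark a node $v$ if $v$ and the descendants not separated from it by marked nodes have total weight at least $\delta\omega_H$. This marks at least one and at most $1/\delta$ nodes of $H$. Close the marked nodes under least common ancestors, and mark $s$. Each branch $H$ now has at most $2/\delta$ marked nodes other than $s$. Each component of its unmarked nodes has weight less than $\delta\omega_H$.

A *segment* is the path from a marked node other than $s$ to its nearest marked proper ancestor. The *skeleton* is the union of the segments. The segments are edge-disjoint, and their inner nodes have degree 2 in the skeleton. The edge of each branch at $s$ is an end edge of a segment.

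A *bush* consists of a non-skeleton edge whose upper node is on the skeleton, together with all edges below it. The *cell of a segment* consists of the segment and the bushes attached to its inner nodes. The *cell of a marked node* $v\neq s$ consists of the bushes attached to $v$. The cells are subtrees that partition the edges of $T$, and different cells share only marked nodes.

An up-link that covers an edge of a bush has its lower endnode in that bush, off the skeleton. Taking traces of links of $U$ gives the following.

**Fact 4.** *In a branch $H$, all bushes in the cell of one segment can together be covered at cost at most $\delta\omega_H$, by links inside that cell. The same holds for any single bush attached to a marked node.*

**The instance $J_\delta$.** For a cell $C$, let $Z_C$ be the minimum cost of covering its bushes, and put $Z=\sum_CZ_C$. For the cell $C$ of a segment, let $Y_C\ge Z_C$ be the minimum cost of covering all of $C$. These values and the corresponding covers are computed by Lemma 6.

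For a path $Q$ in $T$, let $\pi(Q)$ be the minimum cost of covering $Q$. This is an interval covering problem and is solvable in polynomial time. The function $\pi$ is monotone and subadditive.

The tree of $J_\delta$ has the marked nodes as its nodes and one edge for each segment. Its branches have at most $2/\delta\le K$ edges. It has two kinds of links:

- for every two marked nodes, a link between them of cost $\pi(Q)$, where $Q$ is the path joining them in $T$;
- for every segment, with cell $C$, a *special* link of cost $Y_C-Z_C$ that covers only this segment.

A cover of $J_\delta$ of cost $t$ gives a cover of $T$ of cost at most $t+Z$, as follows. Replace each link of the first kind by an optimal cover of its path. Cover entirely each cell whose special link was chosen. In every other cell, cover only the bushes.

The main point is that for some $\delta$ there is an approximate converse.

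**Lemma 7.** *For at least one of the $k$ values of $\delta$, we have $\mathsf{opt}(J_\delta)+Z\le(1+20/k)\,\mathsf{opt}$.*

*Proof.* Fix a short cover $F^*$ of $T$. Call a link *local* if it lies in one cell.

A non-local link has two consecutive edges in different cells. These edges meet at a marked node, and at least one of them is an end edge of a segment. A link that meets a branch $H$ without lying inside it covers the edge of $H$ at $s$. So every non-local link that meets $H$ covers an end edge of a segment of $H$. By Lemma 6,

$$\text{at most }4\lambda/\delta\text{ non-local links of }F^*\text{ meet }H. \tag{4}$$

By an *end* we mean a pair consisting of a non-local link $f\in F^*$ and an unmarked endnode of $f$. Its *tail* is the part of $f$ from this endnode to the first marked node. The tail lies in one cell, and in one branch $H$. Call the end

- *cheap* if $c(f)<\delta\omega_H/k^7$;
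- *medium* if $\delta\omega_H/k^7\le c(f)<k\delta\omega_H$;
- *expensive* if $c(f)\ge k\delta\omega_H$.

Give the end cost $c(f)$. By (4), the cheap ends have total cost at most

$$\sum_H 2\cdot\frac{4k^6}{\delta}\cdot\frac{\delta\omega_H}{k^7}\le\frac{16\,\mathsf{opt}}k .$$

The medium ranges for the $k$ values of $\delta$ are disjoint, and each link has two endnodes. So we can fix a value of $\delta$ for which the medium ends have total cost at most $2\,\mathsf{opt}/k$.

Modify $F^*$ as follows.

(a) At a cheap or medium end, cut off the tail and make it a separate local link.

(b) At an expensive end in the cell of a marked node, delete the tail. Add a cover of the bush containing the tail, as in Fact 4.

(c) At an expensive end in the cell $C$ of a segment, declare this cell and its segment *dirty*. For each dirty cell, add a cover of its bushes of cost $Z_C$, by links inside $C$.

By Fact 4, each expensive end causes an increase of at most $\delta\omega_H\le c(f)/k$. These increases total at most $2\,\mathsf{opt}/k$. We therefore obtain a cover $F$, regarded as a multiset, with

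$$c(F)\le(1+20/k)\,\mathsf{opt}.$$

Call the cells and segments that are not dirty *clean*. Divide $F$ into three parts:

1. the covers added in (c);
2. the local links in clean cells, whether original or created in (a) or (b);
3. the original local links and cut-off tails in dirty cells, and what remains of the non-local links.

Every endnode of a link in the third part is marked or lies in a dirty cell. So this part covers no bush edge of a clean cell. Let $G$ be the family of its non-empty traces on the skeleton. Each path of $G$ contains any given clean segment entirely or has no edge in it. Also, $G$ covers every dirty segment, since the only tails that were deleted lie in bushes.

It follows that the links of the second part that lie in a clean cell $C$ cost at least $Z_C$. They cost at least $Y_C$ if $C$ is the cell of a segment not covered by $G$. Let $\mathcal N$ be the set of cells of segments not covered by $G$. Then

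$$c(F)\ \ge\ Z+\sum_{C\in\mathcal N}(Y_C-Z_C)+\sum_{Q\in G}\pi(Q). \tag{5}$$

It remains to make all endnodes of $G$ marked, without changing the union of $G$ or increasing $\sum_{Q\in G}\pi(Q)$. Unmarked endnodes occur only at inner nodes of dirty segments. We treat the dirty segments $\sigma$ one at a time.

Suppose first that some path of $G$ contains $\sigma$. Remove the edges of $\sigma$ from every path that does not contain $\sigma$. Each such path loses an end portion, disappears, or is unchanged.

Suppose next that no path contains $\sigma$. A path with an edge in $\sigma$ then either lies inside $\sigma$ or continues past exactly one of its two endnodes. For each endnode of $\sigma$, among the paths that have an edge in $\sigma$ and continue past this endnode, keep one with the longest trace on $\sigma$. Remove the edges of $\sigma$ from the others. The at most two kept paths and the paths inside $\sigma$ together cover $\sigma$, and their union is a single path. Replace them by this union.

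In both cases the sum does not increase, by monotonicity and subadditivity of $\pi$. No endnode is left at an inner node of $\sigma$, and every new endnode is marked.

At the end, the paths of $G$ are links of $J_\delta$. Together with the special links of the cells in $\mathcal N$, they cover $J_\delta$. By (5), $\mathsf{opt}(J_\delta)+Z\le c(F)$. □

To prove Lemma 3, run the $\beta$-approximation algorithm on each $J_\delta$, convert the results into covers of $T$, and return the cheapest. By Lemma 7, its cost is at most

$$\min_\delta\big(\beta\,\mathsf{opt}(J_\delta)+Z\big)\le\beta(1+20/k)\,\mathsf{opt},$$

where $Z$ depends on $\delta$.

### 2.5 Proof of Lemma 4

Buy the links of cost zero and contract the edges they cover. This does not increase the maximum size of a branch. Then add all shadows.

For a branch $H$, let $\mu(H)>0$ be the minimum cost of covering $H$. It can be found by trying all sets of at most $K$ links. Every link meets at most two branches, so

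$$\sum_H\mu(H)\le2\,\mathsf{opt}. \tag{6}$$

We separate the cost scales by the shifting technique of Baker [2]. Put $D=kK$, and let the *level* of $H$ be $\lfloor\log_D\mu(H)\rfloor$. By (6), there is a residue $r$ modulo $k$ such that the branches of level congruent to $r$ have total $\mu$-value at most $2\,\mathsf{opt}/k$. Cover each of these branches optimally.

Partition the other branches into *groups*, one for each maximal interval of levels that avoids the residue $r$. Two $\mu$-values in the same group differ by a factor less than $D^{k-1}$. Two in different groups differ by a factor more than $D$. For a group $A$, let $I_A$ be the instance obtained by contracting all branches outside $A$.

We claim that

$$\sum_A\mathsf{opt}(I_A)\le(1+2/k)\,\mathsf{opt}. \tag{7}$$

Take a short cover of $T$. A link that meets a branch has an end edge in it. So by Fact 3, at most $K$ links of this cover meet any one branch. Assign each link that meets exactly one group to that group. Suppose that a link meets branches $H,H'$ in different groups, where $\mu(H)>\mu(H')$. Assign it to the group of $H$, and add an optimal cover of $H'$ to the group of $H'$, at cost at most $\mu(H)/D$. Every group is now covered. The added cost is at most $\sum_HK\mu(H)/D\le2\,\mathsf{opt}/k$, which proves (7).

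Fix a group $A$, and let $\mu=\min_{H\in A}\mu(H)$. No optimal cover of $I_A$ uses a link of cost more than $2D^{k-1}\mu$, because covering the at most two branches that it meets is cheaper. Delete all such links, and round the other costs up to multiples of $\mu/D$. In units of $\mu/D$, the costs are integers between $1$ and $2D^k=M$. So the instance is now $(K,M)$-small.

An optimal cover of $I_A$ has at most $K|A|$ links, where $|A|$ is the number of branches in $A$. Hence rounding increases the optimum by at most

$$K|A|\mu/D\le\frac1k\sum_{H\in A}\mu(H).$$

By (6) and (7), the optima of the rounded instances sum to at most $(1+4/k)\,\mathsf{opt}$.

Apply the $\alpha$-approximation algorithm to each rounded instance. Together with the branches covered at the start, we obtain a cover of cost at most

$$\alpha(1+4/k)\,\mathsf{opt}+2\,\mathsf{opt}/k\le\alpha(1+6/k)\,\mathsf{opt}.$$

This proves Lemma 4 and completes the proof of the Theorem. □

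## References

1. D. Adjiashvili. Beating approximation factor two for weighted tree augmentation with bounded costs. *ACM Transactions on Algorithms*, 15(2), Article 19, 2019.
2. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.
3. F. Cecchetto, V. Traub, and R. Zenklusen. Bridging the gap between tree and connectivity augmentation: unified and stronger approaches. In *STOC*, 2021. arXiv:2012.00086.
4. N. Cohen and Z. Nutov. A $(1+\ln2)$-approximation algorithm for minimum-cost 2-edge-connectivity augmentation of trees with constant radius. *Theoretical Computer Science*, 489–490:67–74, 2013.
5. V. Cohen-Addad, M. Drygala, N. Klein, and O. Svensson. A strong linear programming relaxation for weighted tree augmentation. arXiv:2603.29582, 2026.
6. S. Fiorini, M. Groß, J. Könemann, and L. Sanità. Approximating weighted tree augmentation via Chvátal–Gomory cuts. In *SODA*, 2018.
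7. G. N. Frederickson and J. JáJá. Approximation algorithms for several graph augmentation problems. *SIAM Journal on Computing*, 10(2):270–283, 1981.
8. F. Grandoni, C. Kalaitzis, and R. Zenklusen. Improved approximation for tree augmentation: saving by rewiring. In *STOC*, 2018. arXiv:1804.02242.
9. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, second edition, 1993.
10. J. Iglesias and R. Ravi. Coloring down: 3/2-approximation for special cases of the weighted tree augmentation problem. arXiv:1707.05240, 2017.
11. M. Neuwohner, O. Silina, and M. Zlatin. A better-than-2 approximation for the directed tree augmentation problem. arXiv:2511.06162, 2025.
12. V. Traub and R. Zenklusen. A better-than-2 approximation for weighted tree augmentation. In *FOCS*, 2021. arXiv:2104.07114.
13. V. Traub and R. Zenklusen. Local search for weighted tree augmentation and Steiner tree. In *SODA*, 2022.
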